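# The lag penalty: why VA-learning and behavior dueling escape the horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

When the horizon $H=1/(1-\gamma)$ is long, value estimates spend most of training climbing towards their fixed point. *Which control problem do the advantage estimates solve in the meantime?* Under a stability condition, we show that Q-learning, dueling and VA-learning each track the optimal advantage of a penalized reward $r-g\tau$. Here $g$ is the speed of the climb and $\tau$ is an explicit function of the algorithm and the sampling distribution.

Q-learning and ordinary dueling penalize rarely sampled actions, while VA-learning and behavior dueling do not. With evenly sampled states, the latter two learn advantages from a number of samples independent of $H$. Under non-uniform behavior, Q-learning and every other dueling parameterization need $\Omega(H)$ samples, whatever the learning rate schedule. The penalty also has a use: it lets unmodified Q-learning, stopped early, attain the optimal statistical rate in offline average-reward problems.

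## 1 Introduction

Tang et al. (2023) proposed two methods that share value across actions according to the behavior policy: VA-learning and behavior dueling. In their tabular experiments both beat Q-learning and the dueling architecture of Wang et al. (2016). Ordinary dueling closes the gap only as the behavior policy becomes uniform.

The four algorithms have the same action gaps at their fixed points, so any explanation must concern the way there. We therefore ask *what each algorithm optimizes while its values are still rising.*

A table entry keeps rising only if it stays below its back-up target. If it is rarely updated, it must stay further below to keep pace with the other entries. This lag enters the Bellman equation exactly as a cost would. We draw three results from this observation.

**A description of the whole training run.** Each algorithm follows an explicit path of penalized control problems, along which the penalty fades on the time scale $H$ (Section 3). The result covers control with sampled updates.

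**A separation in sample complexity.** Behavior dueling is the only dueling parameterization whose lag does not depend on the action. VA-learning has the same lag. This yields an $O(1)$ versus $\Omega(H)$ separation from Q-learning in the sampling model of Tang et al. (Section 4).

**Optimal offline learning by early stopping.** On a fixed dataset, the penalty of Q-learning gives an optimal guarantee that requires coverage of the optimal policy only. Behavior dueling can fail there at every stopping time (Section 5).

## 2 Background

Consider an MDP with $S$ states, finite action set $\mathcal A$, transition kernel $P$, and rewards in $[0,1]$ with mean $r$. For a policy $\pi$, let $\pi Q(x)=\sum_a\pi(a|x)Q(x,a)$. Write $\mathcal T_\gamma Q=r+\gamma P\max Q$, with the maximum over actions, and let $Q^\star$ be its fixed point.

Let $\mathrm{sp}(Q)$ be the largest entry of $Q$ minus the smallest. Then $\mathrm{sp}(Q-Q^\star)$ bounds the error of every advantage.

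In each round, independently of the past, state $x$ is selected with probability $d(x)>0$. At a selected state we draw $a\sim\mu(\cdot|x)$, a reward $R$ and a next state $x'$, and form the target $Y=R+\gamma\max Q(x')$. The case $d\equiv1$ is the model of Tang et al. (Appendix B). All tables start at zero, and the policies $\mu,\nu$ have full support.

- **Q-learning** adds $\alpha(Y-Q(x,a))$ to $Q(x,a)$.
- **$\nu$-dueling** sets $Q=V+f-\nu f$. It adds $\alpha(Y-Q(x,a))$ to $V(x)$, and the same amount times $\mathbf 1_a-\nu(\cdot|x)$ to $f(x,\cdot)$. Uniform $\nu$ gives ordinary dueling, and $\nu=\mu$ gives behavior dueling.
- **VA-learning** sets $Q=V+A-\mu A$. It adds $\alpha(Y-V(x))$ to $V(x)$ and $\alpha(Y-V(x)-A(x,a))$ to $A(x,a)$. This $Q$ is the transformed Q-function of Tang et al. and has the same action gaps as $V+A$.

The *batch* version of an algorithm replaces each update by its conditional expectation.

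## 3 The lag penalty

### 3.1 Where the penalty comes from

Let $z$ collect the parameters. For each algorithm there are linear maps $E,C$ with $CE=I$, and an invertible $G$, such that $Q=Cz$ and

$$\mathbb E[z_{k+1}-z_k\mid z_k]=\alpha G(E\mathcal T_\gamma Cz_k-z_k).\tag{1}$$

Moving $z$ along $e=E\mathbf 1$ raises all Q-values equally. If the right side of (1) equals $\alpha ge$, applying $CG^{-1}$ gives

$$\mathcal T_\gamma Q-Q=g\tau,\qquad \tau:=CG^{-1}e.$$

So a table rising uniformly at speed $g$ is the optimal Q-function of the reward $r-g\tau$. We call $\tau$ the *lag*. Appendix A.1 computes it:

| Algorithm | Lag $\tau(x,a)$ |
|---|---|
| Q-learning | $1/\big(d(x)\mu(a\vert x)\big)$ |
| $\nu$-dueling | $\nu(a\vert x)/\big(d(x)\mu(a\vert x)\big)$ |
| Behavior dueling and VA-learning | $1/d(x)$ |

Let $\sigma$ range over the stationary state-action distributions of all policies, and write $\sigma r$ for the mean of $r$ under $\sigma$. Define

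$$\rho(g)=\max_\sigma\sigma(r-g\tau),\qquad \varphi(b)=\max_\sigma\frac{\sigma r-b}{\sigma\tau}.$$

These functions are decreasing and inverse to each other, and $\rho(0)=\rho^\star$ is the optimal average reward. We will see that $\varphi(b)$ is the speed of the climb when the Q-values are near $Hb$.

**An illustrative example.** Take one state, $d=1$, $\mu=(0.9,0.1)$ and $r=(0.5,1)$. For Q-learning, $\varphi(b)=\max\{0.9(0.5-b),\,0.1(1-b)\}$. At the initial speed $0.45$, the estimated gap $Q(2)-Q(1)$ settles near $-3.5$, although the true gap is $0.5$. Its sign is wrong until $b=7/16$, which takes about $2.3H/\alpha$ rounds. Under VA-learning both actions pay the same penalty, so the gap is unaffected.

### 3.2 Stability

We need the algorithm to forget perturbations other than a common shift. The matrices $L_\pi=G(EP\pi C-I)$ satisfy $L_\pi e=0$, so they act on parameters modulo $e$.

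**Assumption 1.** Modulo $e$, solutions of $\dot z=L_{\pi_t}z$ decay exponentially, uniformly over piecewise constant paths of randomized policies $\pi_t$.

This condition involves neither $r$ nor $\gamma$. Let $\beta$ be the largest total variation distance between two rows of $P$.

**Proposition 1 (Stable cases).** *Assumption 1 is preserved by small changes of $(P,d,\mu,\nu)$. It holds for:*

*(a) Q-learning, if $\beta<1$;*

*(b) behavior dueling with any $\mu$, if $P$ is action-independent and unichain, or if $d$ is constant and $\beta<1/(1+2|\mathcal A|)$;*

*(c) VA-learning, if $d$ is constant, all rows of $P$ equal one positive distribution, and $\sum_a\mu(a|x)^2>\frac13\max_{y,a}\mu(a|y)$ for all $x$.*

The condition on $\mu$ in (c) holds for every $\epsilon$-greedy policy with at most 24 actions.

### 3.3 The path of training

Define deterministic sequences by

$$\bar b_0=0,\qquad g_k=\varphi(\bar b_k),\qquad \bar b_{k+1}=\bar b_k+\alpha g_k/H.$$

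**Theorem 1 (Penalty path).** *Under Assumption 1, for every $g$ the equation*

$$q_g+\rho(g)=r-g\tau+P\max q_g\tag{2}$$

*has a solution, unique up to an additive constant. There are $c,\alpha_0,H_0>0$, depending only on the algorithm and $(P,d,\mu,\nu)$, such that for $\alpha\le\alpha_0$, $H\ge H_0$ and all $k$,*

$$\big(\mathbb E\,\mathrm{sp}(Q_k-q_{g_k})^2\big)^{1/2}\le c\big(e^{-\alpha k/c}+\sqrt\alpha+1/H\big).\tag{3}$$

*For batch updates the term $\sqrt\alpha$ is absent.*

*Proof sketch.* The common level of the Q-values acts as a shift $-b$ of all rewards. With $b$ frozen, the update contracts modulo $e$ towards a uniformly rising table, which solves (2) with $g=\varphi(b)$. The level $b$ moves $H$ times more slowly than this contraction. Appendix B has the full proof. ∎

Each round multiplies $g_k$ by a factor between $1-\alpha/(H\tau_{\min})$ and $1-\alpha/(H\tau_{\max})$. The penalty therefore lasts $\Theta(H/\alpha)$ rounds.

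The lag of ordinary dueling is that of Q-learning divided by $|\mathcal A|$, so $\varphi(b)\tau$ is the same for both. Thus *ordinary dueling passes through the same penalized problems as Q-learning, $|\mathcal A|$ times faster.* Behavior dueling changes the problems themselves.

## 4 Why behavior dueling is the right centering

A constant lag has no effect on advantages. The next theorem shows that this removes the horizon from the sample complexity, and that an action-dependent lag cannot be repaired by tuning the learning rate.

**Theorem 2 (Separation).** *Let $d\equiv1$.*

*(i) For VA-learning and behavior dueling, under Assumption 1, the bound (3) holds with $Q^\star$ in place of $q_{g_k}$. Hence for small $\varepsilon$ and all $H\ge3c/\varepsilon$, a learning rate of order $\varepsilon^2$ gives error at most $\varepsilon$ after $O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds, independently of $H$.*

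*(ii) Consider one state, and either Q-learning with any non-uniform $\mu$, or $\nu$-dueling with any $\nu\ne\mu$. There are deterministic rewards and $c_0>0$, depending only on $\mu$ and $\nu$, such that for every $\gamma$ and every deterministic schedule $\alpha_k\in[0,1]$,*

$$\mathbb E\,\mathrm{sp}(Q_k-Q^\star)\ge c_0\qquad\text{for all }k\le c_0H.$$

The proof is in Appendix C. By Proposition 1, the instances in (ii) are covered by (i): always for behavior dueling, and for VA-learning whenever $|\mathcal A|\le24$.

This agrees with the ordering that Tang et al. observed, including the recovery of ordinary dueling at uniform $\mu$. If states are sampled unevenly, their two methods retain the state penalty $g/d(x)$.

## 5 When the penalty helps

On a dataset with counts $n(x,a)$, the lag of Q-learning is proportional to $1/n(x,a)$. It steers the greedy policy away from poorly estimated pairs, which is what an offline algorithm should do.

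**Setting.** We now evaluate policies by their average reward $\rho^\pi$ and treat $\gamma$ as a parameter of the algorithm. Assume that every deterministic policy is unichain, with stationary distribution $\sigma^\pi$. Let $B\ge1$ be such that each Poisson equation $h-P^\pi h=u-\sigma^\pi u$ has a solution with $\mathrm{sp}(h)\le B\,\mathrm{sp}(u)$. Twice the uniform mixing time is one valid choice. Let $\pi^\star$ be greedy in the average-reward optimality equation.

The dataset has at most $N$ transitions. For each pair it contains the first $n(x,a)$ terms of an i.i.d. sequence of outcomes. The counts may depend on the data, so trajectories are allowed. Put $\iota=\log(14S|\mathcal A|^2N/\eta)$. Fix numbers $n_0(x)\ge50B\iota$ on the recurrent class of $\pi^\star$, and let

$$K=\sum_x\sigma^{\pi^\star}(x)/n_0(x).$$

Run batch Q-learning with the empirical Bellman operator and $\alpha\in(0,1/2]$:

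$$Q_{k+1}=Q_k+\alpha\,\tfrac nN\,(\widehat{\mathcal T}_\gamma Q_k-Q_k).$$

Stop as soon as the summed TD error $n(\widehat{\mathcal T}_\gamma Q_k-Q_k)$ is at most $\lambda=\sqrt{B\iota/K}$ at every pair. Return a greedy policy $\hat\pi$, breaking ties in favor of observed actions.

**Theorem 3 (Early stopping).** *There are an absolute constant $c$ and a threshold $H_0(N)$ such that, for $H\ge H_0(N)$, the following holds with probability at least $1-\eta$. If the graph of observed transitions is strongly connected, and $n(x,\pi^\star(x))\ge n_0(x)$ on the recurrent class of $\pi^\star$, then*

$$\rho^\star-\rho^{\hat\pi}\le c\big(\sqrt{B\iota K}+SB\iota K\big).$$

The proof is in Appendix D. Strong connectivity holds, for example, for a trajectory cut at its last return to its initial state.

**The leading term is optimal up to the logarithm.** Take two states with rewards 0 and 1. The first is left with probability $p\le1/4$. The second has two actions, which leave it with probabilities $p$ and $p(1+\varepsilon)$ in unknown order. With $m$ samples per pair, $B\asymp1/p$ and $K=1/m$, and the two orders are at KL divergence $O(mp\varepsilon^2)$. Le Cam's two-point bound then forces a loss of order $\sqrt{BK}$ on every method.

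**Behavior dueling has no such guarantee.** Take one state. Action 1 pays $1/2$ and is sampled $N-1$ times. Action 2 pays a Bernoulli$(1/4)$ reward and is sampled once. With probability $1/4$ that sample is 1. With $\mu$ the empirical frequencies, the gap $y=Q(2)-Q(1)$ then obeys

$$y_{k+1}=y_k+2\alpha\mu_1\mu_2\big(\tfrac12-y_k\big).$$

So $y_k>0$, and the greedy policy loses $1/4$, for all $k\ge1$, $\gamma$ and $N$. For the same problem, Theorem 3 bounds the loss of Q-learning by $O(\sqrt{\iota/N})$.

## 6 Discussion of prior work

**Value sharing.** Tang et al. motivate $\nu=\mu$ as the minimizer of a squared advantage norm, without deriving a rate from it. Daley et al. (2025) and Nagarajan et al. (2026) develop further value-sharing methods. Lee (2026) proves finite-time bounds for dueling at a fixed discount under a joint spectral radius condition. Assumption 1 is an undiscounted analogue of that condition.

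Saha et al. (2026) give finite-time bounds for an importance-weighted variant, with a contraction gap that vanishes as $\gamma\to1$. The preconditioned form (1) appears in their work and in Lee's. To our knowledge, the penalty path and the separation in Theorem 2 are new.

**Removing the horizon.** Relative Q-learning (Devraj and Meyn, 2022) and reward centering (Naik et al., 2024) change the update so that the values do not climb. Rescaling the learning rate by $1/\mu(a|x)$ also equalizes the lag across actions. Theorem 2(ii) does not cover these modifications. At $\gamma=1$, batch Q-learning is Schweitzer's (1971) iteration for a semi-Markov problem with holding times $\tau$, which is where the ratio $\varphi$ comes from.

**Pessimism.** Conservative Q-learning (Kumar et al., 2020) imposes a penalty proportional to $\nu/\mu$ by design. Sun et al. (2022) observed that positive reward shifts make agents conservative. Our failure example is of the type used by Rashidinejad et al. (2021).

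Zurek et al. (2025) obtain optimal average-reward rates with an explicit penalty, under weaker structural assumptions and without tuning. What Theorem 3 adds is that the unmodified update attains the optimal rate. Its proof uses a total-variance argument in the style of Azar et al. (2013).

## 7 Conclusion

VA-learning and behavior dueling cancel a penalty on rare actions that Q-learning and ordinary dueling apply while their values rise. This saves a factor of the horizon with fresh samples, and it gives up a useful protection on fixed datasets.

The results have limits. For the value-sharing methods, we verified Assumption 1 only when actions have a weak influence on transitions, and not for the random MDPs of Tang et al. The constants in Theorems 1 and 2 depend on the instance. Theorem 3 needs a tuned tolerance and a very long horizon.

# Appendices

In Appendices A–C, the constants $c$ and those in $O(\cdot)$ may change from line to line. They never depend on $\alpha$, $H$ or $k$.

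## A Lags and stability

### A.1 The common form

For Q-learning, $z=Q$, $E=C=I$ and $G=\mathrm{diag}(d\mu)$.

Dueling preserves $\sum_af(x,a)=0$, so $Q$ determines $(V,f)$. We again take $z=Q$ and $E=C=I$. At state $x$, with $D_\mu=\mathrm{diag}(\mu(\cdot|x))$,

$$G_x=d(x)\big[\mathbf 1\mathbf 1^\top+(I-\mathbf 1\nu^\top)(I-\nu\mathbf 1^\top)\big]D_\mu.$$

The bracket is positive definite and maps $\nu$ to $\mathbf 1$. Hence $G^{-1}\mathbf 1=\nu/(d\mu)$.

For VA-learning, $z=(V,A)$ and

$$EY=(\mu Y,\,Y-\mu Y),\qquad C(V,A)=V+A-\mu A.$$

The map $G$ sends $(V,A)$ to the pair with entries $d(x)V(x)$ and $d(x)\mu(a|x)(V(x)+A(x,a))$. So $e=(\mathbf 1,0)$, $G^{-1}e=(1/d,-1/d)$ and $\tau=1/d$.

### A.2 A contracting norm

**Lemma 1.** *Assumption 1 holds if and only if there is a norm $|\cdot|$ on parameters modulo $e$ such that $|(I+\alpha L_\pi)z|\le(1-\alpha/c)|z|$ for all $\pi$ and all small $\alpha$.*

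*Proof.* Suppose solutions decay at rate $\theta>0$ in some quotient norm. Let $|z|$ be the supremum of $e^{\theta t}\|z(t)\|$ over $t\ge0$ and all solutions started at $z$. This is a norm, and $|e^{\alpha L_\pi}z|\le e^{-\theta\alpha}|z|$. Now use $e^{\alpha L_\pi}=I+\alpha L_\pi+O(\alpha^2)$. The converse follows from $e^{tL}=\lim_n(I+tL/n)^n$. ∎

### A.3 Proof of Proposition 1

The inequality in Lemma 1 survives small changes of the matrices $L_\pi$, with a larger $c$. This proves the first claim.

We use the following standard small-gain argument twice. Suppose a locally bounded $h\ge0$ satisfies

$$h(t)\le ce^{-t/c}\|z(0)\|+\int_0^t\kappa_t(s)h(t-s)\,ds,$$

where $0\le\kappa_t(s)\le ce^{-s/c}$ and $\sup_t\int\kappa_t<1$. For small $\theta>0$ we still have $\sup_t\int e^{\theta s}\kappa_t(s)ds<1$. Taking the supremum of $e^{\theta t}h(t)$ over bounded intervals then shows that $h$ decays exponentially.

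**(a)** Compare the derivatives of a largest and a smallest entry of $z$. This shows that $\mathrm{sp}(z)$ decays at rate at least $(1-\beta)\min_{x,a}d(x)\mu(a|x)$.

**(b)** Let $w=V+(\pi_t-\mu)f$ and $\Lambda=D_\mu-\mu\mu^\top$. At each state,

$$\dot V=d\,(\mu Pw-V),\qquad \dot f=d\,\Lambda(Pw-f).$$

The matrix $\Lambda$ kills $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$. If $P$ is action-independent, then $\Lambda Pw=0$, so $f$ decays exponentially. Then $V$ follows the generator $\mathrm{diag}(d)(P-I)$ of a unichain process, with a decaying input. Hence $\mathrm{sp}(V)$ decays too.

For the second case, rescale time so that $d=1$. The entries of $Pw$ have span at most $\beta\,\mathrm{sp}(w)$, so the kernel from $\mathrm{sp}(w)$ to $\mathrm{sp}(V)$ has mass $\beta$. Let $u_i$ be an orthonormal eigenbasis of $\Lambda$ on $\mathbf 1^\perp$. Then

$$|u_i^\top Pw|\le\tfrac12\sqrt{|\mathcal A|}\,\beta\,\mathrm{sp}(w),\qquad\sum_i|(\pi_t-\mu)^\top u_i|\le\sqrt{2|\mathcal A|}.$$

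Each $u_i^\top f$ is an exponential average of $u_i^\top Pw$, up to a decaying term. So the kernel from $\mathrm{sp}(w)$ to $|(\pi_t-\mu)f|$ has mass at most $\beta|\mathcal A|/\sqrt2$. The small-gain argument applies to $h=\mathrm{sp}(w)$, with total mass at most $\beta(1+\sqrt2|\mathcal A|)<1$. Decay of $\mathrm{sp}(V)$ and $f$ follows.

**(c)** Take $d=1$ and let $p$ be the common row of $P$. The vector $V-pV$ decays as $e^{-t}$. Index pairs by $i=(x,a)$, and put $\mu_i=\mu(a|x)$ and $\omega_i=p(x)\mu_i$. Up to an exponentially decaying input,

$$\dot A_i=\mu_i(u-\omega^\top A-A_i),\qquad u=\sum_xp(x)\,\pi_tA(x),\qquad|u|\le\|A\|_\infty.$$

The matrix $\Gamma=\mathrm{diag}(\mu_i)(I+\mathbf 1\omega^\top)$ is self-adjoint and positive definite for the inner product with weights $\omega_i/\mu_i$. The response of $A$ to $u$ has kernel $\kappa(t)=e^{-t\Gamma}\mu$. By the small-gain argument, it suffices to show that $\int|\kappa_i|<1$ for every $i$.

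We have $\omega^\top\kappa(t)=\langle\mu,e^{-t\Gamma}\mu\rangle>0$, and

$$\kappa_i(t)=\mu_ie^{-\mu_it}\Big(1-\int_0^te^{\mu_is}\,\omega^\top\kappa(s)\,ds\Big).$$

So $\kappa_i$ is positive until some $t_i\in(0,\infty]$ and negative afterwards. The time $t_i$ is smallest for an index $i=*$ that maximizes $\mu_i$.

Let $W_i(t)=\int_0^t\kappa_i$. Then $W(\infty)=\Gamma^{-1}\mu=\frac12\mathbf 1$, so $\int|\kappa_i|=2W_i(t_i)-\frac12$. This equals $\frac12$ if $t_i=\infty$, so assume $t_i<\infty$.

The function $\ell=1-\omega^\top W$ decreases from $1$ to $\frac12$, and $\dot W_i=\mu_i(\ell-W_i)$. Therefore

$$W_i(t_i)=\ell(t_i)\le\ell(t_*)=W_*(t_*).$$

Also $W_j(t)=\int_0^t\mu_je^{-\mu_j(t-s)}\ell(s)\,ds\ge(\mu_j/\mu_*)W_*(t)$ for every $j$. Put $\chi=\sum_j\omega_j\mu_j/\mu_*$, which exceeds $1/3$ by hypothesis. Then

$$W_*(t_*)=\ell(t_*)\le1-\chi W_*(t_*).$$

Thus $W_*(t_*)<3/4$ and $\int|\kappa_i|<1$. ∎

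Finally, suppose the rows of $\mu$ are permutations of each other. By Cauchy–Schwarz and AM–GM,

$$\frac{\sum_a\mu(a|x)^2}{\mu_*}\ge\mu_*+\frac{(1-\mu_*)^2}{(|\mathcal A|-1)\mu_*}\ge\frac2{\sqrt{|\mathcal A|}+1}.$$

This exceeds $1/3$ when $|\mathcal A|\le24$.

## B Proof of Theorem 1

Write $\|\cdot\|_2$ for the root mean square of a norm.

**Lemma 2.** *Let $a\in(0,1]$ and $u_{k+1}=(I+aL_k)u_k+a(\zeta_k+\epsilon_k)$. Suppose the random matrices satisfy $|L_k|\le c$ and $|I+aL_k|\le1-a/c$, and the $\zeta_k$ are martingale differences with $\|\zeta_k\|_2\le s$. Then*

$$\|u_k\|_2\le(1-a/c)^k|u_0|+O(s\sqrt a)+a\sum_{j<k}(1-a/c)^{k-1-j}\|\epsilon_j\|_2.$$

*Proof.* Set $w_0=0$ and $w_{k+1}=(1-a)w_k+a\zeta_k$. Orthogonality gives $\|w_k\|_2=O(s\sqrt a)$. Moreover,

$$u_{k+1}-w_{k+1}=(I+aL_k)(u_k-w_k)+a(L_k+I)w_k+a\epsilon_k.$$

Take norms and iterate. ∎

**Step 1: frozen level.** Let $F_b(z)=G\big(E(\mathcal T_1Cz-b\mathbf 1)-z\big)$. This map is unchanged by adding a multiple of $e$ to $z$. At each state, $\max Q-\max Q'$ is a convex combination of the entries of $Q-Q'$. Hence $F_b(z)-F_b(z')=L_\pi(z-z')$ for some policy $\pi$.

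By Lemma 1, $z\mapsto z+\alpha F_b(z)$ is a contraction modulo $e$. Its fixed point $z(b)$ satisfies $|z(0)|\le c$ and $|z(b)-z(b')|\le c|b-b'|$. Also $F_b(z(b))=ge$ for some scalar $g$.

Applying $CG^{-1}$ shows that $q=Cz(b)$ solves $q+b=r-g\tau+P\max q$. Averaging under a stationary $\sigma$ gives $b\ge\sigma(r-g\tau)$, with equality when $\sigma$ belongs to a greedy policy. Thus $b=\rho(g)$ and $g=\varphi(b)$, which proves existence in (2).

Conversely, let $q$ solve (2) and put $b=\rho(g)$. Then $z=E(\mathcal T_1q-b\mathbf 1)-gG^{-1}e$ satisfies $Cz=q$ and $F_b(z)=ge$. So $z=z(b)$ modulo $e$, which proves uniqueness.

**Step 2: the actual recursion.** Let $b_k$ be the mean entry of $Q_k/H$. Define

$$\xi_k=z_k-z(b_k),\qquad y_k=b_k-\bar b_k,\qquad M_k=1+|\xi_k|+|b_k|.$$

We have $\mathcal T_\gamma Q_k=\mathcal T_1Q_k-b_k\mathbf 1+O(\mathrm{sp}(Q_k)/H)$ and $\mathrm{sp}(Q_k)\le c|z_k|\le cM_k$. In particular, every sampled TD error is $O(M_k)$. Therefore

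$$z_{k+1}-z_k=\alpha\big(\varphi(b_k)e+L_{\pi_k}\xi_k+\zeta_k+O(M_k/H)\big),\tag{4}$$

where the $\zeta_k=O(M_k)$ are martingale differences. It follows that $|b_{k+1}-b_k|=O(\alpha M_k/H)$. Since $z(b)$ is Lipschitz,

$$\xi_{k+1}=(I+\alpha L_{\pi_k})\xi_k+\alpha\big(\zeta_k+O(M_k/H)\big)\quad\text{modulo }e,$$

$$y_{k+1}=\Big(1-\frac\alpha Hs_k\Big)y_k+\frac\alpha H\big(\zeta_k'+O(|\xi_k|+M_k/H)\big).$$

Here $\zeta'_k$ is the mean entry of $C\zeta_k$. The number $-s_k$ is a difference quotient of $\varphi$, so $s_k\in[1/\tau_{\max},1/\tau_{\min}]$. For $\alpha/H\le\tau_{\min}$, the sequence $\bar b_k$ increases to $\rho^\star\le1$.

**Step 3: closing the estimate.** Fix $T$ and let $M=\max_{k\le T}\|M_k\|_2$, which is finite. Apply Lemma 2 with $a=\alpha$, and then with $a=\alpha/H$. For $k\le T$,

$$\|\xi_k\|_2\le ce^{-\alpha k/c}+cM(\sqrt\alpha+1/H),\qquad\|y_k\|_2\le cM(\sqrt\alpha+1/H).$$

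The second bound uses $\frac\alpha H\sum_je^{-\alpha j/c}=O(1/H)$. So $M\le c+cM(\sqrt\alpha+1/H)$. For small $\alpha$ and large $H$, this gives $M\le2c$ for every $T$.

Finally, $\mathrm{sp}(Q_k-q_{g_k})\le c|z_k-z(\bar b_k)|\le c(|\xi_k|+|y_k|)$, which proves (3). For batch updates $\zeta_k=0$, and the term $\sqrt\alpha$ disappears. ∎

## C Proof of Theorem 2

**(i)** The lag is constant, so $q_g=q_0$ up to a constant for every $g$. It remains to compare $q_0$ with $Q^\star$.

The point $z^\star=EQ^\star$ is fixed by the batch update, and its level $b^\star$ lies in $[0,1]$. Put $\xi=z^\star-z(b^\star)$. Equation (4) gives $|L_\pi\xi|\le c(1+|\xi|)/H$, while Lemma 1 gives $|L_\pi\xi|\ge|\xi|/c$. Hence $\mathrm{sp}(Q^\star-q_0)=O(1/H)$ for large $H$.

**(ii)** With one state, $Q^\star$ equals $r$ plus a constant. In this part, put $b_k=\max Q_k/H$. The TD error of action $a$ is $\delta_a=r_a-b_k+(\max Q_k-Q_k(a))$.

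*Q-learning.* Choose actions $i,j$ with $\mu_i<\mu_j$, and put $\Delta=(\mu_j-\mu_i)/(2\mu_j)$. Let $r_j=1-\Delta$ and let all other rewards be 1. Since $\max Q_k\le k$, we have $b_k\le1/2$ for $k\le H/2$. In that range $\mu_j(r_j-b_k)\ge\mu_i(r_i-b_k)$. So $Z_k=Q_k(j)-Q_k(i)$ satisfies

$$\mathbb E[Z_{k+1}\mid Q_k]=Z_k+\alpha_k(\mu_j\delta_j-\mu_i\delta_i)\ge(1-\alpha_k\mu_i)Z_k.$$

Thus $\mathbb EZ_k\ge0$, whereas the true gap is $-\Delta$.

*Dueling.* Let $m_k=\max f_k$, which is nonnegative because $f_k$ sums to zero. We first show by induction that, for $k\le\nu_{\min}H/2$,

$$V_k\ge0,\qquad m_k+\nu_{\min}V_k\le k,$$

provided all rewards lie in $[1/2,1]$. These bounds give

$$0\le V_k\le\max Q_k\le V_k+|\mathcal A|m_k\le k/\nu_{\min}.$$

So $b_k\in[0,1/2]$, and $\delta_a=r_a-b_k+m_k-f_k(a)\ge0$. If action $a$ is sampled, $V$ grows by $\alpha_k\delta_a$, and every entry of $f_{k+1}$ is at most $m_k+1-\alpha_k\nu_{\min}\delta_a$. This completes the induction.

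The expected increment of $f$ is $\alpha_k\Lambda\delta$, where

$$\Lambda=(I-\nu\mathbf 1^\top)D_\mu=(D_\nu-\nu\nu^\top)D_\nu^{-1}D_\mu.$$

This is a positive semidefinite matrix times a positive diagonal one. It is therefore diagonalizable, with eigenvalues in $[0,\operatorname{tr}\Lambda]\subset[0,1]$.

Since $\Lambda\mathbf 1=\mu-\nu\ne0$, some left eigenvector $\psi$ has eigenvalue $\theta>0$ and $\psi^\top\mathbf 1=1$. It is not constant, because $\mathbf 1^\top\Lambda=0$. Choose $j$ with $\psi_j>1/|\mathcal A|$. Put $\Delta=\frac12\min(1,1/\psi_j)$ and $r=\mathbf 1-\Delta\mathbf 1_j$, so that $\psi^\top r\ge1/2$.

The statistic $Z_k=\psi^\top f_k=(\psi-\mathbf 1/|\mathcal A|)^\top Q_k$ satisfies

$$\mathbb E[Z_{k+1}\mid Q_k]=Z_k+\alpha_k\theta(\psi^\top r-b_k+m_k-Z_k)\ge(1-\alpha_k\theta)Z_k.$$

So $\mathbb EZ_k\ge0$, whereas its value at $Q^\star$ is $-\Delta(\psi_j-1/|\mathcal A|)<0$. Its coefficients sum to zero, so this gives a positive lower bound on $\mathbb E\,\mathrm{sp}(Q_k-Q^\star)$. ∎

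## D Proof of Theorem 3

### D.1 The stopped iterate

An empirical MDP need not satisfy Assumption 1, so we use the following result instead.

**Fact (Cominetti et al., 2014).** Let $\Phi$ be a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space, and let $y_{i+1}=(1-\alpha)y_i+\alpha\Phi y_i$. Then $\|\Phi y_J-y_J\|\le\Delta/\sqrt{\pi J\alpha(1-\alpha)}$.

In this subsection $r,P,\rho,\varphi$ refer to the empirical MDP on the observed pairs, with $d=n/N$ and $\tau=1/d\in[1,N]$. Unobserved entries stay at zero and do not affect the maxima. Put $g=\lambda/N$. Terms $o(1)$ vanish as $H\to\infty$, uniformly over strongly connected datasets of size at most $N$.

**Lemma 3.** *Either $\rho(g)\le o(1)$, or every empirical stationary distribution $\sigma$ of $\hat\pi$ satisfies $\sigma(r-g\tau)\ge\rho(g)-o(1)$.*

*Proof.* The velocity $u_k=d(\mathcal T_\gamma Q_k-Q_k)$ obeys

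$$u_{k+1}=\big(I+\alpha\,\mathrm{diag}(d)(\gamma P\pi_k-I)\big)u_k$$

for some policy $\pi_k$. This matrix is nonnegative with row sums below one. So $0\le u_k\le1$, and $\max u_k$ decreases to zero.

Let $D$ be the diameter, that is, the largest minimal expected travel time between two states. It is finite and bounded in terms of $N$. If the rewards have span at most $N+1$, optimal discounted Q-functions have span at most $R=(D+1)(N+1)$. To see this, shift the rewards to be nonpositive and compare with a policy that travels to the best state.

This bound applies to $Q_k$, which is optimal for the reward $r-\tau u_k$. For $b\in[0,1]$ we have $|\varphi(b)|\le1$. So the vanishing-discount limit also provides a solution $q_{\varphi(b)}$ of (2) with span at most $R$.

Let $b_k\in[0,1]$ be the mean entry of $Q_k/H$. Fix $j$, and put $J=\lceil H^{2/5}/\alpha\rceil$ and $t=\alpha J$. The map

$$\Phi(Q)=Q+d(\mathcal T_1Q-b_j-Q)-\varphi(b_j)$$

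is nonexpansive in the sup norm, commutes with constant shifts, and fixes $q_{\varphi(b_j)}$. It therefore preserves a ball of radius $R$ containing $Q_j$. Starting from $y_0=Q_j$, the Fact gives $\|\Phi y_J-y_J\|_\infty\le2R/\sqrt t$.

For $i\le J$, the sequence $Q_{j+i}-\alpha i\varphi(b_j)$ follows the same recursion as $y_i$, with $\Phi$ perturbed by at most $(R+t)/H$. By nonexpansiveness it stays within $t(R+t)/H$ of $y_i$. Hence

$$\|u_{j+J}-\varphi(b_j)\|_\infty\le2R/\sqrt t+(2t+1)(R+t)/H.$$

Since $|b_{j+J}-b_j|\le t/H$ and $\varphi$ is 1-Lipschitz, we get $u_k=\varphi(b_k)+o(1)$ uniformly over $k\ge J$.

Let $k$ be the stopping time. If $k\le J$, then $\varphi(0)\le\max u_J+o(1)\le g+o(1)$. As $\rho$ is decreasing and $N$-Lipschitz, $\rho(g)\le o(1)$.

Otherwise $\max u_k\le g<\max u_{k-1}$ and $|b_k-b_{k-1}|\le1/H$. So $u_k=g+o(1)$ and $b_k=\rho(g)+o(1)$. For $\sigma$ stationary under $\hat\pi$,

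$$\sigma(r-\tau u_k)=\sigma(Q_k-\gamma P\max Q_k)=\sigma Q_k/H=\rho(g)+o(1).\qquad∎$$

### D.2 From the empirical MDP to the true one

Now $r$ and $P$ are the true quantities, and constants in $O(\cdot)$ are absolute. Let $h^\pi$ be the bias of $\pi$, and $h^\star=h^{\pi^\star}$. Let $h^0$ solve the Poisson equation of $\pi^\star$ for the function equal to $1/n_0$ on the recurrent class and 0 elsewhere.

We use the following test functions $w$, each shifted into an interval $[0,s]$.

| $w$ | $s$ | $\iota_w$ |
|---|---|---|
| $h^0$ | $1/(50\iota)$ | $\iota$ |
| $h^\star$ | $B$ | $\iota$ |
| $h^\star-h^\pi$, for each deterministic $\pi$ | $2B$ | $S\iota$ |

Apply the Hoeffding and Bernstein inequalities, with a union bound over pairs, counts up to $N$ and test functions. With probability at least $1-\eta$, every observed pair satisfies $|\hat r-r|\le\sqrt{\iota/n}$ and

$$|(\hat P-P)w|\le\sqrt{2\iota_w\mathrm{Var}_P(w)/n}+s\iota_w/n,$$

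together with the same bound for $w^2$, with $s^2$ in place of $s$. We work on this event.

**Lemma 4.** *Let $\sigma$ be stationary for $\hat P$. Put $\theta=s\iota_w\,\sigma(1/n)$ and $U=\sigma|w-Pw|$. Then*

$$|\sigma(w-Pw)|\le3\sqrt{\theta U}+6\theta\le U/2+11\theta.$$

*Proof.* Let $v=\sigma\mathrm{Var}_P(w)$. By stationarity, Cauchy–Schwarz and $\mathrm{Var}(w^2)\le4s^2\mathrm{Var}(w)$,

$$v=\sigma(P-\hat P)w^2+\sigma\big(w^2-(Pw)^2\big)\le\sqrt{8s\theta v}+s\theta+2sU.$$

Hence $v\le10s\theta+4sU$. Now use $|\sigma(w-Pw)|=|\sigma(\hat P-P)w|\le\sqrt{2v\theta/s}+\theta$. ∎

Put $\varepsilon=\sqrt{B\iota K}$, so that $\lambda=B\iota/\varepsilon$ and $\lambda K=\varepsilon$. We may assume $\varepsilon\le1/50$, since otherwise the theorem is trivial. Coverage implies $\varepsilon\ge N^{-1/2}$, so for $H\ge H_0(N)$ the $o(1)$ terms in Lemma 3 are at most $\varepsilon$.

**The optimal policy pays a small penalty.** The recurrent class of $\pi^\star$ is closed under $\hat P$, so it carries an empirical stationary distribution $\sigma$ of $\pi^\star$. Put $K'=\sigma(1/n_0)\ge\sigma(1/n)$. Lemma 4 for $h^0$ gives

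$$K'-K\le(K'+K)/2+11K'/50,$$

so $K'\le6K$. Along $\pi^\star$ we have $h^\star-Ph^\star=r-\rho^\star$, so Lemma 4 for $h^\star$ gives $\sigma r\ge\rho^\star-O(\varepsilon)$. The reward error and the penalty are also $O(\varepsilon)$. Hence the empirical penalized optimum is at least

$$\sigma(\hat r-\lambda/n)\ge\rho^\star-O(\varepsilon).$$

In the first case of Lemma 3, this implies $\rho^\star=O(\varepsilon)$, and every policy satisfies the theorem.

**The returned policy is nearly optimal.** In the second case, let $\sigma$ now be an empirical stationary distribution of $\hat\pi$, and put $\theta=B\iota\,\sigma(1/n)$. Lemma 3 and the reward bound give

$$\sigma r+\sqrt\theta-\theta/\varepsilon\ge\rho^\star-O(\varepsilon).$$

Let $\Delta=\rho^\star+h^\star-r-Ph^\star\ge0$ be the optimality gap. Lemma 4 for $h^\star$, with $U\le1+\sigma\Delta$, gives

$$\sigma r-\rho^\star+\sigma\Delta\le3\sqrt\theta+\sigma\Delta/2+11\theta.$$

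Combining the two inequalities,

$$\sigma\Delta/2+\theta/\varepsilon\le O(\varepsilon)+4\sqrt\theta+11\theta\le O(\varepsilon)+\theta/(2\varepsilon).$$

Therefore $\sigma\Delta=O(\varepsilon)$ and $\theta=O(\varepsilon^2)$.

Finally, let $\ell=\rho^\star-\rho^{\hat\pi}$. Along $\hat\pi$, the function $w=h^\star-h^{\hat\pi}$ satisfies $w-Pw=\Delta-\ell$. Lemma 4 gives $\ell-\sigma\Delta\le(\ell+\sigma\Delta)/2+22S\theta$. Hence

$$\ell\le3\sigma\Delta+44S\theta=O(\varepsilon+S\varepsilon^2).\qquad∎$$
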